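# Learning the recurring graphs of a varying Ising model from doubly logarithmic segments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an Ising model on $p$ nodes that switches, at unknown times and in an arbitrary order, among $K$ unknown graphs of bounded degree. One vector is observed at each of $n$ timestamps. Learning a graph from one segment takes of order $\log p$ observations, and merely noticing a switch can take of order $\log K$. We prove that the segment length needed to recover all the graphs is of order $\log\log K$, in any dimension and at any fixed temperature. Above this order, $K^{O(1)}\log p$ observations suffice when the graphs are used comparably often. Below it, the graphs are not identifiable. For segments of length of order $\log n$, we also give a polynomial-time algorithm that finds the number of change-points, their approximate positions and the graph of every segment.

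## 1 Introduction

Ising models describe the conditional dependencies among binary variables by a graph. When the graph is fixed and has bounded degree, of order $\log p$ independent observations are necessary to learn it (Santhanam & Wainwright, 2012). They are also sufficient, at any fixed temperature (Bresler, 2015; Klivans & Meka, 2017).

Graphs that vary in time were considered by Ahmed & Xing (2009) and Kolar et al. (2010), and a single abrupt change by Roy et al. (2017). Le Bars et al. (2020) asked for both the change-points and the graphs of a piece-wise constant model. They prove that a fused estimator locates the change-points, provided that it finds their correct number and that the segments have length proportional to $n$. They leave graph recovery open. Some lower bound on the segment length is unavoidable: in general, even testing for a sparse change costs of order $\log p$ observations (Gangrade et al., 2020).

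Many systems, however, return repeatedly to the same regimes (Hallac et al., 2017). A graph may then be observed for a long time in total although each visit is brief. How brief can the visits be?

If the change-points are known, this is a mixture problem with grouped observations. For arbitrary components, groups of size $2K-1$ are necessary and sufficient (Rabani et al., 2014; Vandermeulen & Scott, 2019). Size three suffices for linearly independent components (Allman et al., 2009). Similar rank conditions are assumed for hidden Markov models (Gassiat et al., 2016) and mixtures of graphical models (Anandkumar et al., 2012). Ising models with distinct graphs need not satisfy them.

**Contribution.** We show that the answer is of order $\log\log K$, with unknown change-points and without any assumption of rank, incoherence or correlation decay. The main step is that $K$ Ising models with distinct graphs become linearly independent, with conditioning polynomial in $K$, after $O(\log\log K)$ repetitions. A determinant identity shows that this order is optimal.

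The closest quantitative work concerns noisy population recovery (Wigderson & Yehudayoff, 2016; Lovett & Zhang, 2015; De et al., 2016), where binary strings are observed through independent bit flips. We borrow from Lovett and Zhang the idea of first filtering out distant components, and from Wigderson and Yehudayoff that of repeatedly passing to a minority. Here the coordinates are dependent, the dependence is unknown and differs between components, and the weights are real numbers.

**Organization.** Section 2 defines the model and Section 3 the estimators. Section 4 states the results and outlines the arguments. Complete proofs are in the Appendix.

## 2 The Ising model with recurring graphs

Let $V=\{1,\dots,p\}$ with $p\ge2$. A symmetric matrix $\Theta$ with zero diagonal defines the law
$$\mathbb P_\Theta(x)\propto\exp\Big\{\sum_{a<b}\theta_{ab}x_ax_b\Big\},\qquad x\in\{-1,1\}^p .$$
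Its graph has an edge wherever $\theta_{ab}\ne0$. With $\theta_a$ the $a$-th row, $\mathbb E_\Theta[X_a\mid X_{\setminus a}]=\tanh(\theta_a^\top X)$. We write $\chi_S(x)=\prod_{a\in S}x_a$. The class $\mathcal I$ consists of the matrices with at most $d$ non-zero entries per row, all of modulus in $[\alpha,\beta]$, where $\alpha>0$.

We observe independent vectors $X^{(i)}\sim\mathbb P_{\Omega^{(i)}}$, $1\le i\le n$. The matrix $\Omega^{(i)}$ changes exactly at the times $T_1<\dots<T_D$. With $T_0=1$ and $T_{D+1}=n+1$, the *segments* are the intervals $[T_j,T_{j+1})$, and $\Delta_{\min}$ is their smallest length.

The distinct values $\Theta^1,\Theta^2,\dots$ of the sequence are its *regimes*. Regime $k$ has graph $G^k$ and occupies a fraction $w_k$ of the timestamps. For a function $F$ of several vectors, $\mathbb E_kF$ is its mean when these vectors are i.i.d. from regime $k$. The learner knows $(d,\alpha,\beta)$, an upper bound $K\ge16$ on the number of regimes, and a lower bound $w$ on their fractions.

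## 3 Learning Methodology

**Extrapolation strategy.** Windows that straddle a change-point bias any sliding average, and in our setting they cannot be recognized. We cancel their contribution by Richardson extrapolation. For a function $F$ of $M$ vectors and a stride $g\in\{1,2\}$, put
$$\Sigma_g(F)=\sum_{i=1}^{n-g(M-1)}F\big(X^{(i)},X^{(i+g)},\dots,X^{(i+g(M-1))}\big),\qquad \widehat\mu(F)=\frac{2\Sigma_1(F)-\Sigma_2(F)}n .$$

### 3.1 Optimization program

A *test of size $s$* is a $\{0,1\}$-valued function of the spins computed by a Boolean circuit with at most $s$ two-input gates. Circuits serve only to count tests. With $C_0$ the constant of Lemma 2 below, set
$$m=\lceil C_0\log\log K\rceil,\qquad s=\lceil C_0K^5\rceil,\qquad M=2m+1 .$$
Let $\mathcal T$ be the set of tests of size $2s+2d+3$ on $M$ vectors. Following the minimum-distance principle of Yatracos (1985), we minimize
$$\max_{F\in\mathcal T}\Big|\sum_l\widehat w_l\,\mathbb E_{\widehat\Theta^l}F-\widehat\mu(F)\Big| \tag{1}$$
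over families of at most $K$ matrices $\widehat\Theta^l\in\mathcal I$ with distinct graphs, and weights $\widehat w_l\ge w$ summing to one. The minimum exists by compactness. We make no claim about the time needed to compute it.

### 3.2 Change-point detection

For longer segments we use a second procedure, which runs in polynomial time. Cut time into blocks of length $\ell$, ignoring a final incomplete block. A *pair* consists of two consecutive blocks. The parameters $\ell,t,B$ are fixed in the Appendix.

1. **Candidates.** As in random sample consensus (Fischler & Bolles, 1981), draw $t$ distinct blocks uniformly and run an i.i.d. learner on their union. Symmetrize the output, set entries of modulus below $\alpha/2$ to zero, and clip the other moduli to $[\alpha,\beta]$. Keep the result if it lies in $\mathcal I$. Repeat $\lceil4n^2p\log n\rceil$ times.
2. **Comparisons.** Candidates with different graphs are *rivals*. A block *prefers* $\Theta$ to a rival if $\Theta$ has the strictly larger conditional likelihood, on that block, at the first node where their neighborhoods differ.
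3. **Pruning.** Retain $\Theta$ if the pairs can be given weights in $[0,1]$, of total at least $wn/(2\ell)$, with the following property. For each rival, the pairs in which some block does not prefer $\Theta$ have total weight at most $2B$. This is a linear program.
4. **Segmentation.** Label a block with the graph of a retained candidate that it prefers to all retained rivals, if there is one. Report each maximal run of at least two equally labelled blocks as a segment.

## 4 Theoretical analysis

### 4.1 Technical assumptions

**(A1)** *Every regime belongs to $\mathcal I$.*

**(A2)** *There are at most $K$ regimes, and their graphs are pairwise distinct.*

**(A3)** *Every regime satisfies $w_k\ge w$.*

Two graphs may differ by a single edge. The order of the visits and the number of change-points are unrestricted. Throughout, $C,c,C_0,c_0,\dots$ are positive constants that depend only on $(d,\alpha,\beta)$.

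### 4.2 Main results

The first lemma shows that ignorance of the change-points costs only a factor two in the segment length.

**Lemma 1** (Cancellation of the change-points). *Let $\Delta_{\min}\ge2M$ and let $F$ be a function of $M$ vectors with $|F|\le1$. Then $\widehat\mu(F)$ has mean $\mu(F)=\sum_kw_k\mathbb E_kF$, and*
$$\mathbb P\big(|\widehat\mu(F)-\mu(F)|>u\big)\le2e^{-nu^2/(18M^2)} .$$

The second lemma is the core of the paper.

**Lemma 2** (Stable linear independence). *For a suitable $C_0$ the following holds. Take at most $K$ models in $\mathcal I$ with distinct graphs, and any real numbers $\lambda_k$. Some test $F$ of size $s$ on $m$ vectors satisfies*
$$\Big|\sum_k\lambda_k\mathbb E_kF\Big|\ge\frac{\max_k|\lambda_k|}{16K^4}.$$

*Outline.* One vector suppresses the models that are far from the one with the largest coefficient. A constant number of further vectors carry products of node-wise residuals. A potential function selects these products so that most of the remaining signal comes from models that can be told apart on a common set of $O(\log^2K)$ nodes. On a set of that size, $O(\log\log K)$ vectors identify the model.

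**Theorem 1** (Recovery of all graphs). *Assume (A1)–(A3), and let $0<\varepsilon<\alpha$ and $0<\delta<1$. Suppose that*
$$\Delta_{\min}\ge C\log\log K\qquad\text{and}\qquad n\ge\frac{CK^{24}}{w^2\varepsilon^2}\log\frac p\delta .$$
*With probability at least $1-\delta$, program (1) returns the correct number of regimes and, after relabelling, each $\widehat\Theta^k$ has graph $G^k$ and is entrywise within $\varepsilon$ of $\Theta^k$.*

The exponent $24$ does not depend on the degree or the temperature, and we have not optimized it. The order of the segment length cannot be improved, however many observations are available.

**Theorem 2** (Non-identifiability). *Let $\Delta\ge1$ and $r=2^\Delta+1$, and suppose that $p\ge2r$ and $K\ge r!/2$. Let $n\ge8\Delta K\log(4K)$ be a multiple of $\Delta$. For every estimator that outputs one graph, there is a sequence satisfying (A1)–(A3), with $w=1/(2K)$ and $\Delta_{\min}\ge\Delta$, on which the output is none of the true graphs with probability at least $1/3$.*

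The conditions on $p$ and $K$ hold when $p\ge2\log K$ and $\Delta\le\log_2\log K-\log_2\log\log K-1$. The two theorems therefore place the threshold at $\Delta_{\min}\asymp\log\log K$.

Change-points appear on a longer scale.

**Proposition 1** (Change-points).

*(i) Assume (A1)–(A3), $\Delta_{\min}\ge C\log n$ and $n\ge CKw^{-1}\log(np)$. The procedure of Section 3.2 runs in time polynomial in $n$ and $p$. With probability at least $1-5/n$, it finds $D$, every $T_j$ to within $C\log n$, and the graph of every segment.*

*(ii) If $p\ge2K$, there are $K$ known regimes for which any rule deciding whether $2\Delta$ observations form one segment, or two segments of length $\Delta$, has worst-case error probabilities summing to at least $1-2^{\Delta+1}/\sqrt K$.*

When $w\asymp1/K$ and $n$ is as small as (i) allows, its spacing condition is of order $\log K+\log\log p$. Part (ii) and Theorem 1 show that, for segment lengths between $C\log\log K$ and $c\log K$, all the graphs can be recovered exactly even though individual changes may be undetectable.

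## 5 Conclusion and Future work

When graphs recur, the segment length needed to learn them is of order $\log\log K$ and does not grow with the dimension. Two questions remain: the optimal power of $K$ in the sample size, and whether time polynomial in $K$ and $p$ is possible at the optimal segment length.

## Appendix: Technical proofs

### Main results

Lemmas 3–5 and inequalities (6)–(7), used below, are proved at the end.

**Proof of Lemma 1.** Each tuple in $\Sigma_g$ meets at most two segments. A segment of length $L$ contains $L-g(M-1)$ tuples entirely. For a change-point $T$ and $1\le j<M$, a tuple has exactly $j$ entries before $T$ when
$$T-gj\le i<T-g(j-1).$$
There are $g$ such tuples. All of them lie in the two segments adjacent to $T$, and their law does not depend on $g$. Hence $\mathbb E\Sigma_g(F)=n\mu(F)+gR(F)$ for some $R(F)$ independent of $g$, which gives the mean.

Changing one observation changes $\widehat\mu(F)$ by at most $6M/n$. McDiarmid's inequality gives the tail bound. ∎

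**Proof of Lemma 2.** Normalize so that $|\lambda_1|=\max_k|\lambda_k|=1$. For each pair of models, choose a node at which their neighborhoods differ. Let $A$ consist of these nodes and their neighbors in all the graphs, so that $|A|\le dK^3$. Put
$$H_k=G^1\cup G^k,\qquad e_a(k)=\min\{1,\|\theta_a^k-\theta_a^1\|_1\},\qquad\rho=C_1\log K .$$
Call $k$ *near* if $\sum_{a\in A}e_a(k)^2\le\rho$, and *far* otherwise.

*Step 1: suppressing far models.* Apply Lemma 4 to $(\Theta^1,\Theta^k)$ for each far $k$, and let $W$ be the product of the resulting tests. It has size $O(K^4\log K)$. For $C_1$ large,
$$\mathbb E_1W\ge\tfrac12,\qquad\mathbb E_kW\le K^{-7}\quad\text{for all far }k. \tag{2}$$

*Step 2: a potential.* For $J\subset A$ independent in $G^1$, let $R_J$, $g_{k,J}$, $\kappa_k(J)$ and $\gamma$ be the objects of Lemma 5 for the pair $(\Theta^1,\Theta^k)$. Set
$$L=4d^2+1,\qquad q=8(d+1),\qquad\eta=\min\Big\{\frac{\gamma^q}{10L\rho},\ 2^{-3q(2d+1)}\Big\}.$$
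A *state* is a list of disjoint sets $J_1,\dots,J_L\subset A$, each independent in $G^1$. Let $J$ be their union. For near $k$ define
$$y_k=|\lambda_k|\,\mathbb E_kW\prod_{j=1}^L\kappa_k(J_j)^q,\qquad\nu_k=\prod_{a\in J}e_a(k)^2 .$$
Let $Y=\sum y_k$ and $N=\sum\nu_k$, with both sums over near models. Thus $Y$ measures the remaining signal, and $N$ is a weighted count of the remaining models. Lemma 5(i) gives $y_k\le\nu_k^4$, so $Y\le N^4$.

We start from empty sets, where $Y\ge1/2$ and $N\le K$. We shall preserve the conditions $Y>0$ and $Y/N^2\ge1/(2K^2)$. Together with $Y\le N^4$, they imply
$$N^2\ge\frac1{2K^2},\qquad Y\ge\frac1{4K^4}. \tag{3}$$

In a given state, let
$$U=J\cup\Big\{a\in A:\ \sum_{k\text{ near}}\nu_ke_a(k)^2>\eta N\Big\}.$$
By the definition of near models, $|U|\le|J|+\rho/\eta$. Call a near model *stray* if some node of $A\setminus U$ has different neighborhoods in $G^k$ and $G^1$. Call it *tame* otherwise. We stop as soon as the stray models contribute less than $Y/10$ to $Y$.

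Suppose that we have not stopped. A *move* adds a node $a\in A\setminus U$ to one set $J_j$, keeping that set independent in $G^1$. Write $Y',N'$ for the values after the move. Then
$$N'\le\eta N\ \text{ for every move},\qquad\sum_{\text{moves}}N'\le L\rho N .$$
Let $k$ be stray, with witness $a\in A\setminus U$. Then $\|\theta_a^k-\theta_a^1\|_\infty\ge\alpha$. At most $4d^2$ other nodes are within distance two of $a$ in $H_k$, so some $J_j$ contains none of them. Adding $a$ to that set is a move, and by Lemma 5(ii) it multiplies $y_k$ by at least $\gamma^q$. Therefore
$$\sum_{\text{moves}}Y'\ge\gamma^qY/10 .$$
Some move with $Y'>0$, and hence $N'>0$, thus satisfies
$$\frac{Y'}{N'}\ge\frac{\gamma^q}{10L\rho}\,\frac YN\ge\eta\,\frac YN .$$
Since $N'\le\eta N$, this move has $Y'/N'^2\ge Y/N^2$, and we make it.

Each move multiplies $N$ by at most $\eta$, so (3) gives $K\eta^{|J|}\ge1/(2K)$. The process therefore stops. By the choice of $\eta$, its final state satisfies
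$$q(2d+1)|J|\le\log_2K,\qquad|U|\le C\log^2K. \tag{4}$$

*Step 3: separating tame models.* Let $Z$ consist of $U$ and its neighbors in $G^1$. Take distinct tame models $k,l$, and let $a$ be the node chosen for this pair. Their neighborhoods at $a$ differ, so $a\in U$.

Every neighbor $b$ of $a$ in $G^k$ lies in $A$. If $b\notin U$, tameness shows that $ab$ is also an edge of $G^1$. In either case $b\in Z$, and the same holds for $G^l$. By Lemma 3, some $S\subset Z$ with $|S|\le2d+1$ satisfies $|\mathbb E_k\chi_S-\mathbb E_l\chi_S|\ge c_0\alpha$.

On $m'$ vectors, let $\mathcal B_k$ be the event that, for every $S\subset Z$ with $|S|\le2d+1$, the empirical mean of $\chi_S$ differs from $\mathbb E_k\chi_S$ by less than $c_0\alpha/2$. These events are disjoint for tame $k$. By Hoeffding's inequality and (4),
$$\mathbb P_k(\mathcal B_k^c)\le2(|Z|+1)^{2d+1}e^{-m'c_0^2\alpha^2/8}\le\tfrac1{10}$$
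for $m'=\lceil C\log\log K\rceil$.

*Step 4: the test.* On $Lq$ vectors $\mathbf u=(u^{j,i})$ define
$$f_k(\mathbf u)=\prod_{j=1}^L\prod_{i=1}^qR_{J_j}(u^{j,i})\,\operatorname{sign}g_{k,J_j}(u^{j,i}).$$
The function $g_{k,J_j}$ does not depend on the spins in $J_j$. Conditioning on the other spins gives
$$|\mathbb E_lf_k|\le\prod_j\kappa_l(J_j)^q=\mathbb E_lf_l .$$
Using separate vectors for the three factors, put
$$\Phi(x,\mathbf u,\mathbf v)=W(x)\sum_{k\text{ tame}}\operatorname{sign}(\lambda_k)\,f_k(\mathbf u)\,\mathbf 1_{\mathcal B_k}(\mathbf v).$$
Then $|\Phi|\le1$, and $\Phi$ uses $1+Lq+m'\le m$ vectors if $C_0$ is large.

A tame model has $\lambda_l\mathbb E_l\Phi\ge(0.9-0.1)y_l$. A stray model has $|\lambda_l\mathbb E_l\Phi|\le y_l$. The far models contribute at most $K^{-6}$ in total, by (2). Hence, by (3) and $K\ge16$,
$$\sum_l\lambda_l\mathbb E_l\Phi\ge(0.8\cdot0.9-0.1)Y-K^{-6}\ge\frac1{8K^4}.$$
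Since $\Phi=\int_0^1(\mathbf 1\{\Phi>z\}-\mathbf 1\{\Phi<-z\})\,dz$, one of these indicators satisfies the required inequality.

It remains to bound its size. The indicator is the conjunction of $W$ with a union of at most $K$ events of the form $\mathcal B_k\cap\{\pm f_k>z\}$. By (4), $f_k$ depends on at most $\log_2K$ spins, so each of its level sets has a circuit of size $O(K)$. Each $\mathcal B_k$ compares polylogarithmically many integer sums of $m'$ terms with fixed thresholds. The total size is $O(K^5)$. ∎

**Proof of Theorem 1.** There are at most $(16(pM+s')^2)^{s'}$ tests of size $s'$ on $M$ vectors, so $\log|\mathcal T|\le CK^5\log(pK)$. Let $\mu'(F)=\sum_l\widehat w_l\widehat{\mathbb E}_lF$, where $\widehat{\mathbb E}_l$ refers to $\widehat\Theta^l$. The true family is feasible in (1). Lemma 1 and a union bound therefore give, with probability at least $1-\delta$,
$$\zeta:=\max_{F\in\mathcal T}|\mu(F)-\mu'(F)|\le CK^3\sqrt{\frac{\log(p/\delta)}n}\le\frac{c_0\varepsilon w}{8K\Gamma^2},\qquad\Gamma=16K^4. \tag{5}$$

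Consider the convex hull of the vectors $\pm(\mathbb E_kF)_k$, where $F$ ranges over tests of size $s$ on $m$ vectors. By Lemma 2, its support function is at least $\|\lambda\|_\infty/\Gamma$. It thus contains the $\ell_1$-ball of radius $1/\Gamma$. Consequently there are linear combinations $F_k$ of such tests, with coefficients of $\ell_1$-norm at most $\Gamma$, such that $\mathbb E_jF_k=\mathbf 1\{j=k\}$. Define $\widehat F_l$ in the same way for the fitted family.

Fix $k$. We have $\mu'(F_k)\ge w_k-\Gamma\zeta\ge w/2$, so some $l$ satisfies
$$y:=\widehat w_l\widehat{\mathbb E}_lF_k\ge w/(2K).$$
Put $z=w_k\mathbb E_k\widehat F_l$. Let $\phi=\mathbf 1\{\chi_S=1\}$ with $|S|\le2d+1$, and evaluate both mixtures on $F_k\otimes\widehat F_l\otimes\phi$. Only one component of each mixture contributes, so
$$|z\,\mathbb E_k\phi-y\,\widehat{\mathbb E}_l\phi|\le\Gamma^2\zeta .$$
The case $S=\emptyset$ gives $|z-y|\le\Gamma^2\zeta$. By (5), for every such $S$,
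$$|\mathbb E_k\chi_S-\widehat{\mathbb E}_l\chi_S|\le\frac{4\Gamma^2\zeta}y\le c_0\varepsilon .$$
By Lemma 3, $\Theta^k$ and $\widehat\Theta^l$ are entrywise within $\varepsilon<\alpha$. They therefore have the same graph.

Exchanging the two families shows that every fitted graph is a true one. Graphs are distinct within each family, so the correspondence is a bijection. ∎

**Proof of Theorem 2.** For a permutation $\pi$ of $\{1,\dots,r\}$, let $\Theta^\pi$ have weight $\alpha$ on the edges $(a,r+\pi(a))$ and no other edge. Given $\Delta$ observations, let $y_a\in\{-1,1\}^\Delta$ list the values of node $a$. Their probability under $\Theta^\pi$ is
$$2^{-p\Delta}\prod_{a=1}^rQ(y_a,y_{r+\pi(a)}),\qquad Q(y,z)=\prod_{i=1}^\Delta(1+y_iz_i\tanh\alpha).$$
Multiplying by the sign of $\pi$ and summing over $\pi$ gives $2^{-p\Delta}\det[Q(y_a,y_{r+b})]_{a,b\le r}$. Since $r>2^\Delta$, two of $y_1,\dots,y_r$ coincide, and the determinant vanishes. The uniform mixtures over even and over odd permutations thus give the same law to $\Delta$ observations.

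Cut time into blocks of length $\Delta$. Under one prior, each block independently receives a uniform even permutation. Under the other, it receives a uniform odd permutation. The data have the same law under both priors, and the two sets of graphs are disjoint. Under one of the priors, the estimator therefore succeeds with probability at most $1/2$.

Conditions (A1), (A2) and $\Delta_{\min}\ge\Delta$ always hold. By Chernoff's bound, (A3) fails with probability at most $Ke^{-n/(8\Delta K)}\le1/4$. Hence some admissible sequence has success probability at most $2/3$. ∎

**Proof of Proposition 1.** *(i)* With $\sigma,\pi_0$ as in (6)–(7), fix $\varepsilon<\alpha/2$ such that $d^2\varepsilon^2\le\sigma\pi_0\alpha^2/2$. We use the following consequence of Klivans & Meka (2017). From $C'\log(np)$ i.i.d. observations of a model in $\mathcal I$, a polynomial-time algorithm estimates every entry to within $\varepsilon$, with probability at least $1-n^{-2}$. Take
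$$\ell=\lceil C_2\log n\rceil,\qquad t=\lceil C'\log(np)/\ell\rceil,\qquad B=C_3\log(np)/\ell,$$
where $C_2\ge C'$, then $C_3$, then the constant of the proposition are chosen large enough. In particular $\Delta_{\min}\ge6\ell$ and $K\le n$.

Call a block or a pair *pure* if it lies in one segment. Every pair contains a pure block. Every regime has at least $wn/(2\ell)\ge2t$ pure pairs, and at least as many pure blocks.

*Candidates.* Call a candidate *good* for $k$ if it has graph $G^k$ and is entrywise within $\varepsilon$ of $\Theta^k$. A draw consists of pure blocks of regime $k$ with probability at least
$$(w/4)^t\ge n^{-t}\ge1/(n^2p).$$
By Markov's inequality, outside an event of probability $2n^{-2}$ over the data, such a draw yields a good candidate with conditional probability at least $1/2$. Thus, with probability at least $1-3/n$, every regime has a good candidate.

*Comparisons.* Let $\Theta$ be good for $k$, and let $\Theta'$ be a rival, compared at node $a$. The second derivative of $\log\cosh$ lies in $[\sigma,1]$ on $[-d\beta,d\beta]$. By (6), the expected conditional log-likelihood of $\Theta$ under regime $k$ therefore exceeds that of $\Theta'$ by at least
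$$\sigma\pi_0\alpha^2/2-d^2\varepsilon^2/2\ge\sigma\pi_0\alpha^2/4 .$$
The difference of log-likelihoods is a bounded function of the spins in a set $S$, formed by $a$ and its two neighborhoods.

Call a pure block *accurate on $S$* if all its empirical moments on $S$ are within $c$ of their means. For $c$ small, a pure block of regime $k$ that is accurate on $S$ prefers $\Theta$ to $\Theta'$. For a fixed $S$ with $|S|\le2d+1$, Hoeffding's inequality bounds the probability of inaccuracy by $n^{-1}e^{-c_2\ell}$. The blocks are independent, so at least $B$ of them are inaccurate on $S$ with probability at most $e^{-c_2\ell B}$. With probability at least $1-1/n$, every such $S$ thus has fewer than $B$ inaccurate pure blocks.

*Pruning.* A good candidate is retained: give weight one to the pure pairs of its regime. Now consider a candidate whose graph is not a true one, and compare it with a good candidate for $k$. Among the pairs containing a pure block of regime $k$, at most $2B$ contain an inaccurate one. The others have total weight at most $2B$, by the constraint. Summing over $k$ bounds the total weight by $4KB<wn/(2\ell)$, so this candidate is rejected.

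*Segmentation.* Comparisons between retained candidates involve at most $K^2$ sets $S$, which are determined by the true graphs. With probability at least $1-1/n$, all pure blocks are accurate on these sets. Each pure block then receives its true label. It can receive no other, because preference is antisymmetric.

Every segment contains at least two consecutive pure blocks, every pair contains a pure block, and adjacent segments have different graphs. The reported runs therefore correspond one-to-one to the segments. Each run begins within $\ell$ of the start of its segment.

*(ii)* Let regime $k$ have the single edge $(2k-1,2k)$, with weight $\alpha$. For $j$ observations from one uniformly chosen regime, the $\chi^2$-divergence from the uniform law is
$$\frac{(1+\tanh^2\alpha)^j-1}K\le\frac{2^j}K .$$
One segment of length $2\Delta$ is thus within $2^{\Delta-1}/\sqrt K$ of the uniform law in total variation. Two segments with independently chosen regimes are within $2^{\Delta/2}/\sqrt K$ of it. Conditioning these regimes to differ costs at most $1/K$. The three terms sum to at most $2^{\Delta+1}/\sqrt K$. ∎

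### Supplementary Lemmas

Put $\pi_0=(1+e^{2d\beta})^{-1}$ and $\sigma=\cosh^{-2}(d\beta)$. Under any model in $\mathcal I$, each spin takes each value with conditional probability at least $\pi_0$. For any vector $h$, one of the two values of $x_b$ gives $|h^\top x|\ge|h_b|$. Hence
$$\mathbb P\big(|h^\top X|\ge|h_b|\ \big|\ X_{\setminus b}\big)\ge\pi_0. \tag{6}$$

Below, $\Theta,\Theta'\in\mathcal I$ have graphs $G,G'$ and expectations $\mathbb E,\mathbb E'$. Write $H=G\cup G'$, $h_a=\theta'_a-\theta_a$ and $e_a=\min\{1,\|h_a\|_1\}$. Define the residual and its conditional mean under $\Theta'$:
$$r_a(x)=\tfrac12\big(x_a-\tanh\theta_a^\top x\big),\qquad\psi_a(x)=\tfrac12\big(\tanh\theta_a'^\top x-\tanh\theta_a^\top x\big).$$
Then $|r_a|\le1$, and the mean-value theorem gives
$$\tfrac\sigma2|h_a^\top x|\le|\psi_a(x)|\le e_a. \tag{7}$$

**Lemma 3.** *Let $c_0=\sigma\pi_02^{-d-2}$. For every node $a$, some subset $S$ of the set formed by $a$ and its neighbors in $H$ satisfies $|\mathbb E\chi_S-\mathbb E'\chi_S|\ge c_0\|h_a\|_\infty$.*

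*Proof.* Let $\phi=r_a\operatorname{sign}\psi_a$. Then $\mathbb E\phi=0$, whereas (6) and (7) give $\mathbb E'\phi=\mathbb E'|\psi_a|\ge\sigma\pi_0\|h_a\|_\infty/2$. The function $\phi$ is bounded by one and depends on at most $2d+1$ spins. By Parseval's identity, its coefficients in the basis $(\chi_S)$ have $\ell_1$-norm at most $2^{d+1}$. ∎

**Lemma 4.** *For non-empty $A\subset V$ there is a test $W$ on one vector, of size $O(|A|\log(2|A|))$, such that*
$$\max\{\mathbb E(1-W),\ \mathbb E'W\}\le2\exp\Big(-c_1\sum_{a\in A}e_a^2\Big).$$

*Proof.* We may assume that the sum is positive. At most $8d^3$ other nodes are within distance three of a given node in $H$. Greedy coloring thus gives a set $I\subset A$ of nodes with $e_a>0$, at mutual distance at least four, such that
$$\sum_{a\in I}e_a^2\ge\frac1{8d^3+1}\sum_{a\in A}e_a^2 .$$
Let
$$\Lambda(x)=\prod_{a\in I}\frac{\mathbb P_{\Theta'}(x_a\mid x_{\setminus a})}{\mathbb P_\Theta(x_a\mid x_{\setminus a})}.$$
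Given $X_{\setminus I}$, the spins in $I$ are independent under both models. The two conditional laws at $a$ are at total variation distance $|\psi_a|$, so their Hellinger affinity is at most $e^{-\psi_a^2/2}$. By (7), both $\mathbb E[\Lambda^{1/2}\mid X_{\setminus I}]$ and $\mathbb E'[\Lambda^{-1/2}\mid X_{\setminus I}]$ are at most
$$\prod_{a\in I}\exp\{-\sigma^2(h_a^\top X)^2/8\}. \tag{8}$$

For $a\in I$, choose $b(a)$ with $|h_{a,b(a)}|\ge e_a/(2d)$. These nodes are distinct and non-adjacent in $H$, and $b(a)$ is adjacent to no other node of $I$. Given all spins except the $X_{b(a)}$, the factors of (8) are therefore independent. By (6), each has mean at most $1-ce_a^2$, under either model. Markov's inequality gives
$$\max\{\mathbb P_\Theta(\Lambda\ge\tfrac12),\ \mathbb P_{\Theta'}(\Lambda\le2)\}\le\sqrt2\,\exp\Big(-c\sum_{a\in I}e_a^2\Big).$$

Finally, $\log\Lambda$ is a sum of $|I|$ bounded terms, each depending on at most $2d+1$ spins. Round each term to the nearest multiple of $1/|I|$, and let $W=1$ when the rounded sum is negative. The total rounding error is at most $1/2<\log2$. Thus $W=0$ implies $\Lambda\ge1/2$, and $W=1$ implies $\Lambda\le2$. Computing the sum takes $O(|I|\log(2|I|))$ gates. ∎

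**Lemma 5.** *For a set $J$ independent in $G$, define*
$$R_J=\prod_{a\in J}r_a,\qquad g_J=\mathbb E'[R_J\mid X_{\setminus J}],\qquad\kappa(J)=\mathbb E'|g_J|,$$
*so that $\kappa(\emptyset)=1$. Let $\gamma=\sigma\pi_0\alpha/2$.*

*(i) We have $\kappa(J)^{d+1}\le\prod_{a\in J}e_a$.*

*(ii) If $\|h_a\|_\infty\ge\alpha$ and no node of $J$ is within distance two of $a$ in $H$, then $\kappa(J\cup\{a\})\ge\gamma\,\kappa(J)$.*

*Proof.* (i) Split $J$ into $d+1$ possibly empty parts that are independent in $G'$. Fix a part $J'$ and condition on $X_{\setminus J'}$. Since $J$ is independent in $G$, the factors $r_a$ with $a\in J\setminus J'$ are then fixed, and they are bounded by one. Under $\Theta'$, the other factors are independent with means $\psi_a$. The tower property and (7) give $|g_J|\le\prod_{a\in J'}e_a$. Take expectations and multiply over the $d+1$ parts.

(ii) Given the spins outside $J\cup\{a\}$, the spin $X_a$ is independent of those in $J$. Moreover, $R_J$ does not involve $x_a$, and $r_a$ involves no spin of $J$. Hence $g_{J\cup\{a\}}=g_J\psi_a$.

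Choose $b$ with $|h_{ab}|\ge\alpha$. It is a neighbor of $a$ in $H$, so it is neither in $J$ nor adjacent to $J$. Thus $g_J$ does not depend on $x_b$. Conditioning on $X_{\setminus b}$ and applying (6) and (7) gives $\mathbb E'|g_J\psi_a|\ge\gamma\,\mathbb E'|g_J|$. ∎

## References

- Ahmed, A., Xing, E. P. (2009). Recovering time-varying networks of dependencies in social and biological studies. *PNAS* 106.
- Allman, E., Matias, C., Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- Anandkumar, A., Hsu, D., Huang, F., Kakade, S. (2012). Learning mixtures of tree graphical models. *NeurIPS*.
- Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.
- De, A., Saks, M., Tang, S. (2016). Noisy population recovery in polynomial time. *FOCS*.
- Fischler, M., Bolles, R. (1981). Random sample consensus. *Comm. ACM* 24.
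- Gangrade, A., Nazer, B., Saligrama, V. (2020). Limits on testing structural changes in Ising models. *NeurIPS*; arXiv:2011.03678.
- Gassiat, E., Cleynen, A., Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. *Stat. Comput.* 26.
- Hallac, D., Vare, S., Boyd, S., Leskovec, J. (2017). Toeplitz inverse covariance-based clustering of multivariate time series data. *KDD*.
- Klivans, A., Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.
- Kolar, M., Song, L., Ahmed, A., Xing, E. P. (2010). Estimating time-varying networks. *Ann. Appl. Stat.* 4.
- Le Bars, B., Humbert, P., Kalogeratos, A., Vayatis, N. (2020). Learning the piece-wise constant graph structure of a varying Ising model. *ICML*; arXiv:1910.08512.
- Lovett, S., Zhang, J. (2015). Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. *STOC*.
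- Rabani, Y., Schulman, L., Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*.
- Roy, S., Atchadé, Y., Michailidis, G. (2017). Change point estimation in high dimensional Markov random-field models. *J. R. Stat. Soc. B* 79.
- Santhanam, N., Wainwright, M. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory* 58.
- Vandermeulen, R., Scott, C. (2019). An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47.
- Wigderson, A., Yehudayoff, A. (2016). Population recovery and partial identification. *Mach. Learn.* 102.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
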